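\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gs}{\Gamma^\star}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Geodesic Normal distribution on compact homogeneous manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation for the geodesic Normal distribution, with unknown location and unknown full concentration matrix, on any compact connected homogeneous Riemannian manifold. On the circle, the estimate is known to be consistent and asymptotically normal at rate $\sqrt n$. We prove that in general the tangent space splits into three explicit subspaces, along which the location is estimated at the rates $n$, $\sqrt{n\log n}$ and $\sqrt n$. The first component asymptotically maximizes a Poisson process of jumps. The other two, and the concentration matrix, are asymptotically normal. The only assumption is that the true concentration matrix is positive definite. In particular, the theorem known on the circle remains true exactly when the density lies in the Sobolev space $H^1$. For a generic concentration matrix, it fails on the two-dimensional sphere and on tori of dimension at least two.
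\end{abstract}

Directions, tuples of angles, rotations, subspaces and planar shapes are all data with values in a compact homogeneous Riemannian manifold $\M$. A natural model for them is the geodesic Normal distribution $gN(\mu,\Gamma)$ of Pennec \cite{Pen}, whose density is proportional to
$$
\exp\Big(-\tfrac12\,\Log_\mu(y)^T\,\Gamma\,\Log_\mu(y)\Big).
$$
Here $\mu\in\M$ is a location and $\Gamma$ is a concentration matrix on the tangent space at $\mu$. On the circle, Coeurjolly and Le Bihan \cite[Theorem 4]{CLB} obtained the strong consistency of the maximum likelihood estimate (MLE), and a central limit theorem at rate $\sqrt n$ with the inverse Fisher information as covariance.

The closest later results concern criteria that depend on the distance only. If $\Gamma$ is constrained to be scalar, the MLE of $\mu$ is the sample Fréchet mean. Its limit theory was developed in \cite{MQC,HH} on the circle, and by Hotz, Le and Wood \cite{HLW} on compact manifolds. Qiu, Yao and Yu \cite{QYY} recently removed two technical assumptions of \cite{HLW} and treated Huber means. For radial densities on symmetric spaces, Chen \cite{Chen} proved that the MLE has rate $\sqrt n$ up to logarithms. Hellinger rates of the same order hold for certain mixtures on homogeneous spaces \cite{CTHZS}. We know of no limit theorem for the MLE of $gN(\mu,\Gamma)$ with a full matrix on a compact manifold of dimension at least two. The difficulty is that $\Log_\mu$, unlike the distance, is discontinuous at the cut locus of $\mu$.

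Our main result, Theorem \ref{thm}, treats every compact connected homogeneous manifold and every positive definite $\Gamma$. Jumps of the density along hypersurfaces give the rate $n$. Conical discontinuities in codimension two give the rate $\sqrt{n\log n}$. All remaining directions have the rate $\sqrt n$, and no other rate occurs. Each of the two fast rates is familiar from non-regular Euclidean models: see \cite{Woo} for $\sqrt{n\log n}$, and \cite{Rub,IH,BM} for jumps and Poisson limits. We follow the likelihood ratio approach of \cite{IH}. The new work consists in classifying the singularities of this model and in controlling the likelihood uniformly at three scales, up to the singular points of the cut locus.

Section \ref{sec-def} defines the model and Section \ref{sec-facts} states the published results that we use. Section \ref{sec-prop} describes the density near the cut locus and constructs the three subspaces, which are computed on examples in Section \ref{sec-ex}. Section \ref{sec-mle} is devoted to the MLE.

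\section{Geodesic Normal distribution through the isometry group}\label{sec-def}

Let $\M$ be a compact connected homogeneous Riemannian manifold of dimension $d\ge1$. The identity component $G$ of its isometry group is a compact Lie group acting transitively. The manifold, the metric and the action are real analytic. We regard an element $X$ of the Lie algebra $\g$ as a Killing field, with flow $e^{tX}$.

Fix $o\in\M$, identify $T_o\M$ with $\R^d$, and let $\Exp$ be the exponential map at $o$. For a unit vector $\xi$, let $c(\xi)$ be the last time at which $t\mapsto\Exp(t\xi)$ is minimizing. Then $\Exp$ is a diffeomorphism from $\{t\xi:0\le t<c(\xi)\}$ onto $U=\M\setminus\Cut$, where $\Cut$ is the cut locus of $o$. We call its inverse $L$. For any $y\in\M$, let $\mathcal L(y)$ be the set of shortest vectors $v$ with $\Exp v=y$. For a positive semidefinite matrix $\Gamma$, put
$$
F_\Gamma(y)=\max_{v\in\mathcal L(y)}\big(-\tfrac12v^T\Gamma v\big),\qquad k(\Gamma)=\int_\M e^{F_\Gamma}\,d\vol .
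$$
If $\mu=go$ with $g\in G$, and if $\Gamma$ is carried to $T_\mu\M$ by the differential of $g$, then $gN(\mu,\Gamma)$ has density
$$
y\mapsto k(\Gamma)^{-1}e^{F_\Gamma(g^{-1}y)}.
$$
The maximum in $F_\Gamma$ matters only on a null set. It makes the likelihood upper semicontinuous.

From now on $o=\mu^\star$ is the true location, and the true matrix $\Gs$ is positive definite. The variables $Y,Y_1,Y_2,\dots$ are independent with law $gN(\mu^\star,\Gs)$. We write $F=F_{\Gs}$, $f=e^F/k(\Gs)$ and $f^\flat(v)=e^{-v^T\Gs v/2}/k(\Gs)$. The density $f$ is bounded above and away from zero.

Choose a linear map $u\mapsto X_u$ from $\R^d$ to $\g$ with $X_u(o)=u$. On $U$, define the location score $s$ and a function $\rho\geq 1$ by
$$
\langle u,s\rangle=-X_uF,\qquad \rho(y)=\|d_yL\|.
$$
Then $|s|+|\nabla F|\le C\rho$. The letter $C$ denotes constants that may change from line to line.

\paragraph{The case of the circle.} Here $G$ is the group of rotations and $\Cut$ is the antipode of $o$. The function $L$ is the angle in $(-\pi,\pi)$, the matrix $\Gamma$ is a number $\gamma$, and $s=\gamma^\star L$. This is the model of \cite{CLB}.

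\section{Classical facts on cut loci and subanalytic families}\label{sec-facts}

\subsubsection*{Subanalytic families}

We embed $\M$ and $G$ analytically in Euclidean spaces, and say \emph{definable} for globally subanalytic. Definability is preserved by Boolean operations, projections, suprema and differentiation. Hence $\mathcal L$, $\Cut$, $\rho$, $s$ and $(g,\Gamma,y)\mapsto F_\Gamma(g^{-1}y)$ are definable; for the cut locus this goes back to \cite{Buc}. We use three facts.

\begin{itemize}
\item[(F1)] A definable set is a finite union of analytic submanifolds, and its boundary has empty interior. A bounded definable set of dimension at most $j$ has finite Hausdorff measure $\mathcal H^j$. In a definable family of sets, the number of connected components is bounded \cite{vdD,vdDM,YC}.

\item[(F2)] The volume of a definable family $(A_\lambda)$ of bounded sets is a polynomial in definable functions of $\lambda$ and their logarithms \cite{CLR}. By Puiseux expansion, if $A_\lambda\subset\M$, then for large $\lambda$ either $\vol A_\lambda=0$, or $\vol A_\lambda\asymp\lambda^{-\beta}(\log\lambda)^l$ with $\beta\in\R$ and an integer $l\ge0$.

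\item[(F3)] The subgraphs of a definable family of functions form a Vapnik--Chervonenkis class \cite[Chapter 5]{vdD}. Let $\Phi$ be a subfamily with a bounded envelope $\bar\Phi$. By \cite[Theorems 2.4.3, 2.6.7 and 2.14.1]{vdVW}, it satisfies the uniform strong law of large numbers, and
$$
E\sup_{\varphi\in\Phi}\Big|\sum_{i=1}^n\big(\varphi(Y_i)-E\varphi(Y)\big)\Big|\le C\big(nE\bar\Phi(Y)^2\big)^{1/2},
$$
where $C$ depends only on the ambient family.
\end{itemize}

\subsubsection*{The cut locus}

Let $\Cut_0$ be the set of points $y$ such that $\mathcal L(y)$ consists of exactly two vectors $v,v'$, at both of which $d\Exp$ is invertible. Near such a point, $v$ and $v'$ extend to two analytic local inverses of $\Exp$, which we call branches, and $\Cut$ is the hypersurface $\{|v|=|v'|\}$. The remainder $\Cut_1=\Cut\setminus\Cut_0$ is closed and satisfies $\Hd(\Cut_1)=0$; see \cite[Lemmas 1 and 2]{HLW}. By (F1), $\Hd(\Cut)<\infty$ and $\dim\Cut_1\le d-2$. For $d=1$, the set $\Cut_1$ is empty.

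\section{Basic properties of the $gN(\mu,\Gamma)$ distribution near the cut locus}\label{sec-prop}

\subsubsection*{Jumps of the density}

Let $\Omega$ be the set of ordered triples $\omega=(y,v,v')$ with $y\in\Cut_0$ and $\mathcal L(y)=\{v,v'\}$. It is a double cover of $\Cut_0$. Let $w\ne w'$ be the velocities at time $1$ of $t\mapsto\Exp(tv)$ and $t\mapsto\Exp(tv')$. Define
$$
a(\omega)=\frac{v'-v}{|w'-w|},\qquad
\delta(\omega)=\tfrac12\big(v^T\Gs v-v'^T\Gs v'\big),\qquad
\Lambda(d\omega)=f^\flat(v)\,\Hd(dy).
$$
The measure $\Lambda$ is finite, and $\delta$ is the jump of $F$ from the side of $v$ to the side of $v'$.

The gradients of $|v|^2/2$ and $|v'|^2/2$ are $w$ and $w'$. So $\nu=(w'-w)/|w'-w|$ is the unit normal to $\Cut_0$ pointing to the side of $v$. The scalar product of a Killing field with the velocity of a geodesic is constant, whence
\begin{equation}\label{normal}
\langle X(y),\nu\rangle=\langle X(o),a(\omega)\rangle,\qquad X\in\g.
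\end{equation}
In particular $a$ is bounded. Exchanging $v$ and $v'$ changes the signs of $a$ and $\delta$, and turns $\Lambda$ into $e^\delta\Lambda$. With $b=\int a\,d\Lambda$, this gives
\begin{equation}\label{drift}
-\int(e^\delta-1)\langle h,a\rangle_+\,d\Lambda=\langle b,h\rangle,\qquad h\in\R^d.
\end{equation}

\subsubsection*{Tails of the score}

Along the ray $t\mapsto\Exp(t\xi)$, put $\tau=c(\xi)-t$, and let $\mathsf A(t)=t\,d_{t\xi}\Exp$ be written in a parallel frame. In polar coordinates the volume is $m_\xi(dt)\,d\xi$, where
$$
m_\xi(dt)=t^{d-1}|\det d_{t\xi}\Exp|\,dt,\qquad 0\le t<c(\xi).
$$
Let $\Sigma$ be the set of $\xi$ such that $\mathsf A(c(\xi))$ has a kernel of dimension exactly one. For $\xi\in\Sigma$, let $\e=\e(\xi)$ be a unit vector of this kernel, and let $z=\mathsf A'(c(\xi))\e\neq0$. By the Gauss lemma, $\e\perp\xi$. The next proof shows that $m_\xi$ has density $j(\xi)\tau+O(\tau^2)$ with $j(\xi)>0$. Set
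\begin{equation}\label{K}
K=\frac12\int_\Sigma\frac{c(\xi)^4\,(\xi^T\Gs\e)^2}{|z|^4}\;j(\xi)\,f^\flat(c(\xi)\xi)\;\e\e^T\,d\xi .
\end{equation}

\begin{proposition}\label{tails}
$(i)$ Uniformly in $\xi$ and $\lambda\ge2$, we have $\rho\le C/\tau$ and
$$
m_\xi(\rho>\lambda)\le \frac C{\lambda^2},\qquad
\int\rho\one_{\rho>\lambda}\,dm_\xi\le \frac C\lambda,\qquad
\int\rho^2\one_{\rho\le\lambda}\,dm_\xi\le C\log\lambda .
$$
If $\xi\notin\Sigma$, then $\int\rho^2dm_\xi<\infty$.

\noindent$(ii)$ The matrix $K$ is finite, and for every $u\in\R^d$,
$$
\lim_{n\to\infty}\frac{E[ss^T\one_{\rho\le\sqrt n}]}{\log n}=K,\qquad
\lim_{\lambda\to\infty}\lambda^2P(|\langle u,s\rangle|>\lambda)=u^TKu .
$$
\end{proposition}

\begin{proof}
$(i)$ The Jacobi equation reads $\mathsf A''+\mathsf R\mathsf A=0$, with $\mathsf A(0)=0$, $\mathsf A'(0)=I$ and $\mathsf R$ uniformly bounded. The symmetric matrix $\mathsf B=\mathsf A'\mathsf A^{-1}$ solves $\mathsf B'+\mathsf B^2+\mathsf R=0$ on $(0,c(\xi))$. Compare with the scalar Riccati equation. For $C$ large, an eigenvalue of $\mathsf B(t)$ below $-C/\tau$ would force a blow-up before time $c(\xi)$, and an eigenvalue above $C/t$ would force one in $(0,t)$. Thus $\|\mathsf B\|\le C/\min(t,\tau)$. By Gronwall's lemma, $|x|\le C(|\mathsf Ax|+|\mathsf A'x|)$, so $\rho=t\|\mathsf A^{-1}\|\le C/\tau$.

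The singular values of $d\Exp$ are bounded, and the smallest one is $1/\rho$. Hence on $\{\rho>\lambda\}$ both $\tau$ and the density of $m_\xi$ are at most $C/\lambda$. This gives the first bound, and the other two follow by integration. If $\mathsf A(c(\xi))$ is invertible, then $\rho$ is bounded on the ray. If its kernel has dimension at least two, the density of $m_\xi$ is $O(\tau^2)$. In both cases $\rho^2$ is integrable.

$(ii)$ Fix $\xi\in\Sigma$ and write $c=c(\xi)$. The Wronskian of two Jacobi fields is constant, and Killing fields restrict to Jacobi fields. It follows that the range of $\mathsf A(c)$ is $z^\perp$, and that
\begin{equation}\label{wronski}
\langle X(\Exp(c\xi)),z\rangle=\langle X(o),\e\rangle,\qquad X\in\g .
\end{equation}
We have $\mathsf A(t)\e=-\tau z+O(\tau^2)$, and $\mathsf A(c)$ maps $\e^\perp$ bijectively onto $z^\perp$. So $\det\mathsf A$ has a simple zero at $c$, and block inversion gives $\mathsf A(t)^{-1}=-\e z^T/(\tau|z|^2)+O(1)$. Therefore $\rho\asymp1/\tau$ and, by \eqref{wronski},
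$$
\langle u,s\rangle=t^2\,\xi^T\Gs\mathsf A(t)^{-1}X_u=-\frac{c^2(\xi^T\Gs\e)\langle u,\e\rangle}{\tau|z|^2}+O(1).
$$
Integrating against $f\,dm_\xi=(f^\flat(c\xi)j(\xi)\tau+O(\tau^2))\,d\tau$ gives both limits on this ray, with the integrand of \eqref{K} and its factor $1/2$. By $(i)$, both limits are zero on the rays $\xi\notin\Sigma$, and dominated convergence applies in $\xi$.
\end{proof}

\subsubsection*{Conical structure}

Let $\Sigma_0$ be the interior of $\Sigma$. By (F1), $\Sigma\setminus\Sigma_0$ is a null set. Write $y(\xi,\tau)=\Exp((c(\xi)-\tau)\xi)$.

\begin{proposition}\label{cone}
Let $\Sigma'\subset\Sigma_0$ be compact. There are $\tau_0,l_0,C>0$ with the following property. If $\xi\in\Sigma'$ and $0<\tau\le\tau_0$, then every point at distance $l\le l_0\tau$ from $y(\xi,\tau)$ lies in $U$ and equals $y(\xi',\tau')$, with $|\tau'-\tau|\le Cl$ and $|\xi'-\xi|\le Cl/\tau$. At such a point, $|\nabla^2F|\le C\tau^{-2}$.
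\end{proposition}

\begin{proof}
On $\Sigma_0$, the function $c$ is analytic because it is a continuous simple zero of $\det \mathsf A$. Locally, $\e$ is an analytic vector field on $\Sigma_0$. We first show that $dc(\e)=0$, by Jacobi's classical envelope argument. The derivative of $y(\cdot,0)$ along $\e$ has norm $|dc(\e)|$. If $dc(\e)\neq0$ at $\xi$, follow the integral curve of $\e$ from $\xi$ in the direction in which $c$ increases. Its image under $y(\cdot,0)$ has length equal to the increase of $c$, which is the increase of the distance to $o$. Appending this image to the ray $\xi$ prolongs that ray as a minimizing curve beyond its cut point. This is impossible.

So $y(\cdot,0)$ has constant rank $d-2$ on $\Sigma_0$. By the rank theorem, there are local analytic coordinates $(x,\alpha)\in\R^{d-2}\times\R$ on $\Sigma_0$, and coordinates in $\R^{d-2}\times\R^2$ on $\M$, such that
\begin{equation}\label{polar}
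y(\xi,\tau)=\big(x+\tau q_0(x,\alpha,\tau),\ \tau q(x,\alpha,\tau)\big)
\end{equation}
with $q_0,q$ analytic. The Jacobian is $\tau\det(\partial_\alpha q,q)+O(\tau^2)$. Its zero at $\tau=0$ is simple, so
\begin{equation}\label{nondeg}
\det(\partial_\alpha q,q)\ne0\quad\text{at }\tau=0.
\end{equation}
Thus the Jacobian matrix, with its $\alpha$-column divided by $\tau$, is analytic and invertible up to $\tau=0$. The coordinate fields of $\M$ are therefore combinations of $\partial_x$, $\partial_\tau$ and $\tau^{-1}\partial_\alpha$, with coefficients analytic up to $\tau=0$.

A path of length $l\le l_0\tau$ then lifts to a path along which $\tau$ changes by $O(l)$ and $\xi$ by $O(l/\tau)$. For $l_0$ small, $\tau$ stays positive, so the path stays in $U$. Finally, $F$ is analytic in $(x,\alpha,\tau)$ up to $\tau=0$, which gives the bound on $\nabla^2F$. Finitely many charts cover $\Sigma'$.
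\end{proof}

\subsubsection*{Splitting of the tangent space}

We define an orthogonal decomposition $\R^d=V_1\oplus V_2\oplus V_3$ by
\begin{equation}\label{split}
V_1=\operatorname{span}\{a(\omega):\delta(\omega)\ne0\},\qquad
V_3=V_1^\perp\cap\ker K,\qquad
V_2=(V_1\oplus V_3)^\perp .
\end{equation}
The restriction $K_2$ of the quadratic form $K$ to $V_2$ is positive definite. Put
$$
\g_2=\{X\in\g:X(o)\in V_2\oplus V_3\},\qquad \g_3=\{X\in\g:X(o)\in V_3\},
$$
and, for a fixed norm on $\g$, let $\rho_3=\max\{|XF|:X\in\g_3,\ |X|\le1\}$ on $U$.

\begin{proposition}\label{lie}
$(i)$ The spaces $\g_3\subset\g_2$ are Lie subalgebras of $\g$.

\noindent$(ii)$ We have $\rho_3\in L^p(\M)$ for some $p>2$.

\noindent$(iii)$ Let $g(t)$, $0\le t\le 1$, be a smooth path in $G$ whose velocity field $X_t=g'(t)g(t)^{-1}$ lies in $\g_2$. For almost every $y$, the function $t\mapsto F(g(t)y)$ is absolutely continuous, with derivative $(X_tF)(g(t)y)$.
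\end{proposition}

\begin{proof}
$(i)$ The vector fields tangent to a given submanifold are closed under brackets. By \eqref{normal}, $\g_2$ consists of the Killing fields tangent to the hypersurface $\mathcal J=\{y\in\Cut_0:\delta\ne0\}$. So it is a subalgebra.

By \eqref{K}, $KX(o)=0$ if and only if $\langle X(o),\e(\xi)\rangle=0$ on the open set $\{\xi\in\Sigma_0:\xi^T\Gs\e\ne0\}$. By \eqref{wronski}, this says that $X(y(\xi,0))$ lies in the range of $d\Exp$. Take a chart \eqref{polar} within that open set, and let $X^\perp$ be the $\R^2$-component of $X$. The condition reads
$$
\det\big(X^\perp(x,0),q(x,\alpha,0)\big)=0\quad\text{for all }(x,\alpha).
$$
Differentiating in $\alpha$ and using \eqref{nondeg}, we see that it is equivalent to $X^\perp(x,0)=0$ for all $x$. This is again tangency to a submanifold. Hence $\g_3$ is an intersection of subalgebras.

$(ii)$ If $X(o)=0$, the flow of $X$ acts on $L$ by orthogonal matrices, so $XF$ is bounded. If $u\in V_3$, then $\vol\{|X_uF|>\lambda\}=o(\lambda^{-2})$ by Proposition \ref{tails}. By (F2), this volume is $O(\lambda^{-\beta})$ for some $\beta>2$. These two kinds of fields span $\g_3$.

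$(iii)$ Consider the map $(t,y')\mapsto g(t)^{-1}y'$. Its rank on $[0,1]\times\mathcal J$ is at most $d-1$, by tangency, and $[0,1]\times\Cut_1$ has dimension at most $d-1$. Both images are null sets. So, for almost every $y$, the path $g(t)y$ avoids $\mathcal J\cup\Cut_1$. Along such a path, $F$ is locally a continuous selection of at most two smooth functions, hence is Lipschitz. By Fubini's theorem, almost every path lies in $U$ for almost every $t$.
\end{proof}

\section{Examples}\label{sec-ex}

Table \ref{tab} gives the subspace in \eqref{split} that equals $\R^d$ in the usual cases, with the rate that Theorem \ref{thm} will attach to it.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Manifold & Concentration matrix & $\R^d$ equals & Rate for $\mu^\star$\\
\hline
any $\M$ & scalar & $V_3$ & $\sqrt n$\\
$\mathcal S^1$, $\mathbb{RP}^d$, $SO(3)$ & any & $V_3$ & $\sqrt n$\\
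$\mathcal S^d$ ($d\ge3$), $\mathbb{HP}^m$, $\mathbb{OP}^2$ & any & $V_3$ & $\sqrt n$\\
$\mathcal S^2$ & not scalar & $V_2$ & $\sqrt{n\log n}$\\
$\mathbb{CP}^m$ (planar shapes) & complex linear & $V_3$ & $\sqrt n$\\
$\mathbb{CP}^m$ & not complex linear & $V_2$ & $\sqrt{n\log n}$\\
flat tori ($d\ge2$), $SO(m)$ ($m\ge4$) & generic & $V_1$ & $n$\\
\hline
\end{tabular}
\caption{Rates of the MLE of the location, for the standard metrics.}\label{tab}
\end{table}

If $\Gs$ is scalar, then $\delta=0$ because $|v|=|v'|$, and $K=0$ because $\e\perp\xi$. In the second row, no cut point is conjugate and $v'=-v$, so $\delta=0$. In the third row, every cut point is conjugate with multiplicity $d-1$, $3$ or $7$, so $\Cut_0$ and $\Sigma$ are empty.

On $\mathbb{CP}^m$, the set $\Cut_0$ is empty, $\Sigma$ is the whole unit sphere and $\e=i\xi$. The quadratic form $\xi^T\Gs i\xi$ vanishes identically if $\Gs$ commutes with $i$. Otherwise it is nonzero almost everywhere, and $K$ is positive definite. The case $m=1$ is the sphere $\mathcal S^2$. For radius one,
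$$
K=\frac{\pi^4}{2k(\Gs)}\int_{|\xi|=1}(\xi^T\Gs\xi^\perp)^2\,e^{-\pi^2\xi^T\Gs\xi/2}\;\xi^\perp(\xi^\perp)^T\,d\xi .
$$

On a flat torus, $K=0$. On the facet of the Voronoi cell associated with a lattice vector $\lambda$, we have $v'=v-\lambda$ and $\delta=\lambda^T\Gs(v-\lambda/2)$, where $v-\lambda/2\perp\lambda$. So $V_1$ is spanned by the facet vectors that are not eigenvectors of $\Gs$. On $(\mathcal S^1)^d$, the $j$th angle therefore has rate $n$ exactly when the $j$th row of $\Gs$ has a nonzero off-diagonal entry.

On $SO(m)$, conjugate points have even multiplicity, so $K=0$. On $\Cut_0$, the two vectors are $\pm\pi\,x\wedge y+B$, where $x,y$ are orthonormal and $B$ is a skew matrix on $\{x,y\}^\perp$ with angles less than $\pi$. Then $\delta=2\pi(x\wedge y)^T\Gs B$. Suppose that $(x\wedge y)^T\Gs(x'\wedge y')\ne0$ for some orthonormal $x,y,x',y'$. Then $V_1$ contains $x\wedge y$ for an open set of planes, so $V_1=\R^d$. If there is no such quadruple, $V_1=\{0\}$.

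The three rates can occur together. On $(\mathcal S^1)^2\times\mathcal S^2\times\mathcal S^1$, with a generic block diagonal $\Gs$, the three factors give $V_1$, $V_2$ and $V_3$.

\section{Maximum Likelihood Estimation}\label{sec-mle}

\subsection{Notation and preliminary lemmas}

For $u=u_1+u_2+u_3$ with $u_i\in V_i$, let $g(u)=e^{X_{u_1}}e^{X_{u_2}}e^{X_{u_3}}$. Near the true parameter $\theta^\star$ we use the coordinates $\theta=(u,\Gamma)$, where $\mu=g(u)o$ and $\Gamma$ is carried to $\mu$ by $g(u)$. The log-likelihood is
$$
\ell_n(\theta)=-n\log k(\Gamma)+\sum_{i=1}^nF_\Gamma(g(u)^{-1}Y_i).
$$
Put $\varepsilon_1=n^{-1}$, $\varepsilon_2=(n\log n)^{-1/2}$ and $\varepsilon_3=n^{-1/2}$. The local parameter is
$$
h=(h_1,h_2,h_3,h_4)=\big(nu_1,\ \sqrt{n\log n}\,u_2,\ \sqrt n\,u_3,\ \sqrt n(\Gamma-\Gs)\big),
$$
and we write $h'=(h_2,h_3,h_4)$. Define the quadratic forms
\begin{equation}\label{J}
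J(h_3,h_4)=\Var\big[\langle h_3,s(Y)\rangle-\tfrac12L(Y)^Th_4L(Y)\big],\qquad I(h')=h_2^TKh_2+J(h_3,h_4).
\end{equation}
They are finite by Proposition \ref{lie}. They are also positive definite. Indeed, near $o$ the function inside the variance is $h_3^T\Gs L+O(|L|^2)$. If it is constant, then $h_3=0$, and then $h_4=0$.

Let $\Pi=\{(\omega_j,t_j)\}$ be a Poisson process on $\Omega\times[0,\infty)$ with intensity $\Lambda\otimes dt$. Set
\begin{equation}\label{Z}
Z(h_1)=\langle b,h_1\rangle+\sum_j\delta(\omega_j)\,\one\{t_j<\langle h_1,a(\omega_j)\rangle\},\qquad h_1\in V_1 .
\end{equation}
On the hyperplane $t_j=\langle h_1,a(\omega_j)\rangle$, the $j$th term is given the value $\max(\delta(\omega_j),0)$. The sum is locally finite and $Z$ is upper semicontinuous.

In the next two lemmas, $h$ ranges over a ball $|h|\le R$, the constants may depend on $R$, and $n$ is large. The first lemma bounds
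$$
O_n(y)=\sup\big\{|\tfrac12v^T\Gs v+F(y)|:\ |h|\le R,\ v\in\mathcal L(g(u)^{-1}y)\big\}.
$$
Its proof counts connected components in the planes of a grid. This device comes from the theory of Vitushkin variations \cite{YC}.

\begin{lemma}\label{osc}
Let $A\subset\M$ be measurable and let $A^+$ be its $C\varepsilon_3$-neighbourhood. Then
$$
n\int_AO_n^2\le C\Big(\vol(A)^{1-2/p}+\Hd(\Cut\cap A^+)+\frac1{\log n}\int_{A^+}\rho^2\one_{\rho\le1/\varepsilon_2}+\frac1{\sqrt{\log n}}\Big).
$$
\end{lemma}

\begin{proof}
\emph{The grid.} Let $\mathfrak m_i=\{X_u:u\in V_i\}$. The map $(X_3,X_2,X_1)\mapsto e^{X_3}e^{X_2}e^{X_1}$ on $\g_3\times\mathfrak m_2\times\mathfrak m_1$ is a chart of $G$ near the identity. We say that the coordinates of $X_i$ have type $i$. Proposition \ref{lie}$(i)$ has two consequences. First, left multiplication by $e^X$, with $X$ small, leaves $X_1$ unchanged if $X\in\g_2$, and leaves $(X_2,X_1)$ unchanged if $X\in\g_3$. Second, for $i=2,3$, a coordinate line of type $i$ has its velocity field in $\g_i$.

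Fix a small cube $Q$ in this chart. Divide it into $N$ equal boxes $Q_j$, with centres $g_j$, whose sides of type $i$ have length between $C_0\varepsilon_i$ and $2C_0\varepsilon_i$. We have $g(u)^{-1}=e^{-X_{u_3}}e^{-X_{u_2}}e^{-X_{u_1}}$. So, for $C_0$ large, $g(u)^{-1}g_j$ is interior to $Q_j$ whenever $|h|\le R$. We choose the constant in $A^+$ so that $g_jy\in A$ implies $Q_jy\subset A^+$.

Let $\Phi_y(g)=F(gy)$, defined only where $gy\in U$. For almost every $y$, it is defined at all centres and vertices of the grid. Each $v\in\mathcal L(gy)$ is a limit of the values $L(\Exp(tv))=tv$ as $t\uparrow1$, and the map $g\mapsto gy$ is open. Hence $O_n(g_jy)$ is at most the oscillation of $\Phi_y$ on $Q_j$.

Call \emph{skeleton} of $Q_j$ the union of its edges and of those two-dimensional faces whose two directions both have type 3. Let $\mathrm{sk}_j(y)$ be the oscillation of $\Phi_y$ on the skeleton, and let $\mathrm{sk}_j(y)+\sigma_j(y)$ be its oscillation on $Q_j$. By invariance of the volume,
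\begin{equation}\label{avg}
\int_AO_n^2\le\frac2N\sum_j\int_{g_j^{-1}A}\mathrm{sk}_j^2+\int_\M\frac2N\sum_j\sigma_j^2 .
\end{equation}

\emph{The skeleton.} The quantity $\mathrm{sk}_j$ is at most the sum of the oscillations on a bounded number of edges and faces. We bound the integral over $g_j^{-1}A$ of the square of each.

On an edge or face of type 3, Proposition \ref{lie} and Fubini's theorem show that $\Phi_y\in W^{1,p}$ for almost every $y$, with gradient at most $C\rho_3(gy)$. Since $\Phi_y$ is continuous on its relatively open domain, it agrees there with its continuous representative. By Morrey's inequality, the $p$th power of its oscillation is at most $C\varepsilon_3^p$ times the average of $\rho_3(gy)^p$ over the edge or face. Integration in $y$ and Hölder's inequality give the bound $C\varepsilon_3^2\vol(A)^{1-2/p}$.

On an edge of type 2, Proposition \ref{lie}$(iii)$ bounds the oscillation by $C\min(1,\varepsilon_2\bar\rho)$, where $\bar\rho$ is the average of $\rho(gy)$ over the edge. Let $\psi(x)=x^2$ for $x\le1$ and $\psi(x)=2x-1$ for $x>1$. This function is convex and dominates $\min(1,x)^2$. Jensen's inequality and Proposition \ref{tails}$(i)$ give the bound
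$$
C\int_{A^+}\psi(\varepsilon_2\rho)\le C\varepsilon_2^2\Big(1+\int_{A^+}\rho^2\one_{\rho\le1/\varepsilon_2}\Big).
$$

On an edge of type 1, the same bound holds for the points $y$ whose path $gy$ avoids $\Cut$. By the area formula, the other points of $g_j^{-1}A$ have volume at most $C\varepsilon_1\Hd(\Cut\cap A^+)$, and the oscillation is bounded.

\emph{The excess $\sigma_j$.} Fix $y$ and $\beta>0$. If $\sigma_j(y)>\beta$, there is a level $t\in(\beta/4)\mathbb Z$, among $O(1/\beta)$ possible ones, such that $\{\Phi_y>t\}$ or $\{\Phi_y<t\}$ meets $Q_j$ but not its skeleton. Take a face of $Q_j$ of least dimension meeting this set, possibly $Q_j$ itself. The set misses the relative boundary of that face. So its intersection with the affine span of the face has a connected component inside the relative interior of the face.

By (F1), the number of components in one such affine span is bounded, uniformly in $y$, $t$ and the span. A face that is not in the skeleton has dimension at least three, or has dimension two and a direction of type 1 or 2. The grid thus contains at most $CN(\varepsilon_3^3+\varepsilon_2\varepsilon_3)$ such spans. Each face belongs to a bounded number of boxes. Therefore
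$$
\frac1N\#\{j:\sigma_j(y)>\beta\}\le\frac{C\varepsilon_2\varepsilon_3}\beta .
$$
Multiply by $2\beta$ and integrate over the bounded range of $\beta$. This gives $N^{-1}\sum_j\sigma_j^2\le C\varepsilon_2\varepsilon_3=C/(n\sqrt{\log n})$. Inserting these bounds in \eqref{avg} proves the lemma.
\end{proof}

Let $\Delta_\theta(y)=F_\Gamma(g(u)^{-1}y)-F(y)$. Since $Ee^{\Delta_\theta(Y)}=k(\Gamma)/k(\Gs)$, we have
\begin{equation}\label{lr}
\ell_n(\theta)-\ell_n(\theta^\star)=\sum_{i=1}^n\big(\Delta_\theta(Y_i)-E\Delta_\theta\big)-n\kappa(\theta),
\end{equation}
where $\kappa(\theta)=\log Ee^{\Delta_\theta}-E\Delta_\theta$ is the Kullback--Leibler divergence. We split $\Delta_\theta=S+D+\mathcal R$ into a linear part, a jump part and a remainder, all depending on $n$ and $h$. The linear part is
$$
S=\langle u_2+u_3,s\rangle\one_{\rho\le\sqrt n}-\tfrac12L^T(\Gamma-\Gs)L .
$$
It is linear in $h'$, so we may write $\sum_i(S(Y_i)-ES)=\langle h',\zeta_n\rangle$.

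To define $D$, let $\mathcal N_n$ be the $\eta_n$-neighbourhood of $\Cut_1$. Let $\mathcal T_n$ be the set of $y\in U\setminus\mathcal N_n$ whose distance $t(y)$ to $\Cut$ is at most $n^{-1/3}$. For $y\in\mathcal T_n$, let $\omega(y)\in\Omega$ be the nearest cut point, ordered so that $y$ lies on the side of $v$. Put $D(y)=\delta(\omega(y))$ if $y\in\mathcal T_n$ and every vector attaining $F_\Gamma(g(u)^{-1}y)$ is closer to $v'$ than to $v$. Put $D(y)=0$ otherwise. Let $\Pi_n$ be the point process formed by the pairs $(\omega(Y_i),nt(Y_i))$ with $i\le n$ and $Y_i\in\mathcal T_n$.

The estimates below on $\M\setminus\mathcal N_n$ are first obtained for fixed $R$ and fixed $\eta_n=\eta$. By a diagonal argument, we choose $\eta_n\to0$ so slowly that their error terms still tend to zero for every $R$.

\begin{lemma}\label{lan}
$(i)$ We have $nE\sup_{|h|\le R}\mathcal R^2\to0$ and $nE\sup_{|h|\le R}\Delta_\theta^2\le C$.

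\noindent$(ii)$ Uniformly in $|h|\le R$,
$$
n\kappa(\theta)\to\tfrac12I(h')+\int(e^\delta-1-\delta)\langle h_1,a\rangle_+\,d\Lambda .
$$
$(iii)$ Uniformly in $|h|\le R$,
\begin{equation}\label{exp}
\ell_n(\theta)-\ell_n(\theta^\star)=\langle h',\zeta_n\rangle-\tfrac12I(h')+\langle b,h_1\rangle+\sum_{i=1}^nD(Y_i)+o_P(1).
\end{equation}
Moreover $(\zeta_n,\Pi_n)\stackrel d\to(\zeta,\Pi)$, the point processes being restricted to any $\Omega\times[0,T]$. Here $\zeta$ is centred Gaussian with covariance form $I$, and is independent of $\Pi$.
\end{lemma}

\begin{proof}
\emph{The linear part.} The function $S$ is uniformly bounded. Let $S'$ be its term in $u_2$. Then $\sup|S'|\le C/\sqrt{\log n}$, and $nES'^2\to h_2^TKh_2$ by Proposition \ref{tails}. Also $\sqrt nS'\to0$ pointwise, hence weakly in $L^2$. The function $\sqrt n(S-S')$ converges in $L^2$ to the one inside the variance in \eqref{J}. It follows that
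\begin{equation}\label{S}
n\Var S\to I(h'),\qquad nE[S^2\one_{B_n}]\to0\quad\text{whenever }P(B_n)=O(1/n).
\end{equation}
Taking $B_n=\{|S|>\epsilon\}$ gives Lindeberg's condition. By linearity in $h'$, these limits are uniform in $h$, and $nE\sup_hS^2\le C$.

\emph{The jump part.} Let $y\in\mathcal T_n$ with $\delta(\omega(y))\ne0$. By analyticity, $\delta\ne0$ on a dense subset of the corresponding component of $\Cut_0$. So the fields of $\g_2$ are tangent to this component, and their small flows move no point across it. The factor $e^{-X_{u_1}}$ changes the signed distance of $y$ to $\Cut_0$ by $-\langle u_1,a(\omega(y))\rangle+o(1/n)$, by \eqref{normal}. Hence there are numbers $\alpha_n\to0$ such that, on $\mathcal T_n$ and for all $|h|\le R$,
\begin{equation}\label{D}
D=\delta(\omega)\,\one\{nt<\langle h_1,a(\omega)\rangle\}\qquad\text{unless }|nt-\langle h_1,a(\omega)\rangle|\le\alpha_n .
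\end{equation}
In the excluded case, $D$ is $0$ or $\delta(\omega)$. In normal coordinates along $\Cut_0$, the intensity of $\Pi_n$ converges to $\Lambda\otimes dt$ in total variation on each $\Omega\times[0,T]$. Therefore $P(\sup_h|D|>0)=O(1/n)$ and, for every continuous $\chi$ with $\chi(0)=0$,
\begin{equation}\label{chi}
nE\chi(D)\to\int\chi(\delta)\langle h_1,a\rangle_+\,d\Lambda\quad\text{uniformly in }h .
\end{equation}

$(i)$ Let $v$ attain $F_\Gamma(g(u)^{-1}y)$. In case of a tie on $\mathcal T_n$, take the branch of $L(y)$. The quantity $\sqrt n\,\sup_h|v^T(\Gamma-\Gs)v-L^T(\Gamma-\Gs)L|$ is bounded, and tends to zero at every $y\in U$. By dominated convergence, it suffices to treat
$$
\mathcal R'=-\tfrac12v^T\Gs v-F(y)-\langle u_2+u_3,s\rangle\one_{\rho\le\sqrt n}-D .
$$
Away from a fixed neighbourhood of $\Cut_1$, the branches of $L$ have bounded derivatives. Thus, outside $\mathcal N_n$, Taylor's formula gives $\mathcal R'=O(1/n)$ off $\mathcal T_n$. On $\mathcal T_n$, a change of branch requires $t(y)=O(n^{-1/2})$, so $\mathcal R'=O(n^{-1/2})$. Since $\vol\mathcal T_n\to0$, the contribution of $\M\setminus\mathcal N_n$ to $E\sup_h\mathcal R'^2$ is $o(1/n)$.

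On $\mathcal N_n$ we have $D=0$. Fix compact sets $\Sigma''\subset\operatorname{int}\Sigma'$ and $\Sigma'\subset\Sigma_0$. With $\tau_n=n^{-1/2}\log n$, let
$$
\mathcal B_n=\{y(\xi,\tau):\xi\in\Sigma',\ \tau_n\le\tau\le\tau_0\}.
$$
On $\mathcal B_n\cap\mathcal N_n$ we have $\rho\le\sqrt n$, and Proposition \ref{cone} with Taylor's formula gives $|\mathcal R'|\le C/(n\tau^2)$. The volume element is at most $C\tau\,d\tau\,d\xi$. So this region contributes $O(n^{-2}\tau_n^{-2})=o(1/n)$.

On $A_n=\mathcal N_n\setminus\mathcal B_n$ we use
$$
|\mathcal R'|\le O_n+C\varepsilon_2\rho\one_{\rho\le\sqrt n}+C\varepsilon_3\rho_3 .
$$
Since $\Cut_1$ is closed and $\Hd(\Cut_1)=0$, both $\vol A_n$ and $\Hd(\Cut\cap A_n^+)$ tend to zero. By Lemma \ref{osc},
$$
\limsup_n\ nE\sup_h\mathcal R'^2\le C\limsup_n\frac1{\log n}\int_{A_n^+}\rho^2\one_{\rho\le1/\varepsilon_2},
$$
where $C$ does not depend on $\Sigma'$ or $\Sigma''$. We compute the right side ray by ray.
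\begin{itemize}
\item The rays $\xi\notin\Sigma$ contribute zero, by Proposition \ref{tails}$(i)$ and dominated convergence.
\item The rays $\xi\in\Sigma''$ contribute zero. Indeed, by Proposition \ref{cone}, the set $A_n^+$ eventually contains no point of these rays with $2\tau_n\le\tau\le\tau_0/2$. Since $\rho\asymp1/\tau$ on them, the remaining integral is $O(\log(\tau_n/\varepsilon_2))=O(\log\log n)$.
\item The other rays contribute at most $C$ times the measure of $\Sigma\setminus\Sigma''$, by Proposition \ref{tails}$(i)$.
\end{itemize}
The last measure can be made arbitrarily small. This proves the claim on $\mathcal R$. The claim on $\Delta_\theta$ follows from it and from the bounds on $S$ and $D$.

$(ii)$ Let $\chi(x)=e^x-1-x$. By $(i)$, $E\Delta_\theta=ES+o(n^{-1/2})=O(n^{-1/2})$ and $E\chi(\Delta_\theta)=O(1/n)$. Expanding the logarithm gives
$$
\kappa(\theta)=E\chi(\Delta_\theta)-\tfrac12(ES)^2+o(1/n).
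$$
On bounded sets, $|\chi(x)-\chi(x')|\le C(|x|+|x'|)|x-x'|$. So $(i)$ and the Cauchy--Schwarz inequality allow us to replace $\Delta_\theta$ by $S+D$. Split the expectation according to whether $D=0$, and use \eqref{S} and Lindeberg's condition. This gives $nE\chi(S+D)=\frac n2ES^2+nE\chi(D)+o(1)$. We conclude by \eqref{S} and \eqref{chi}.

$(iii)$ The functions $\mathcal R$ belong to one definable family, in which $\theta$, $\sqrt n$, $n^{-1/3}$ and $\eta_n$ enter as parameters. By (F3) and $(i)$, their centred sums are $o_P(1)$ uniformly in $h$. Then \eqref{exp} follows from \eqref{lr}, $(ii)$, \eqref{chi} with $\chi(x)=x$, and \eqref{drift}.

Finally, let $\Psi$ be a bounded measurable function on $\Omega\times[0,\infty)$ that vanishes for $t>T$. Put $\Psi_n=\Psi(\omega,nt)$ on $\mathcal T_n$ and $\Psi_n=0$ elsewhere. Splitting on the event $\{\Psi_n\ne0\}$, whose probability is $O(1/n)$, we obtain from \eqref{S}
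$$
Ee^{i(S-ES)+i\Psi_n}=1+\frac1n\Big(-\tfrac12I(h')+\iint(e^{i\Psi}-1)\,d\Lambda\,dt\Big)+o(1/n).
$$
The $n$th power converges to the joint characteristic functional of the independent pair $(\zeta,\Pi)$.
\end{proof}

\subsection{The estimate and its limit law}

An MLE is any measurable maximizer $\widehat\theta_n$ of the likelihood over all locations in $\M$ and all positive semidefinite concentration matrices. When it is close to $\theta^\star$, we write $(\widehat u,\widehat\Gamma)$ for its coordinates.

\begin{theorem}\label{thm}
Let $\M$ be a compact connected homogeneous Riemannian manifold, and let $\Gs$ be positive definite. Let $V_1,V_2,V_3$, $K$, $J$ and $Z$ be given by \eqref{split}, \eqref{K}, \eqref{J} and \eqref{Z}.

\noindent$(i)$ Almost surely, the likelihood attains its maximum for all large $n$, and $\widehat\theta_n\to\theta^\star$.

\noindent$(ii)$ The following sequence is tight:
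$$
\widehat h_n=\big(n\,\widehat u_1,\ \sqrt{n\log n}\;\widehat u_2,\ \sqrt n\,\widehat u_3,\ \sqrt n(\widehat\Gamma-\Gs)\big).
$$
$(iii)$ We have the central limit theorem
$$
\big(\sqrt{n\log n}\;\widehat u_2,\ \sqrt n\,\widehat u_3,\ \sqrt n(\widehat\Gamma-\Gs)\big)\stackrel d\to
\mathcal N\left(0,\begin{pmatrix}K_2^{-1}&0\\0&J^{-1}\end{pmatrix}\right).
$$
Every weak limit point $(H_1,H')$ of $\widehat h_n$ can be realized together with a copy of $Z$ independent of $H'$, in such a way that $H_1$ maximizes $Z$ almost surely. If $V_1\ne\{0\}$, then $P(H_1\ne0)>0$.

\noindent$(iv)$ The following are equivalent:
\begin{itemize}
\item $\sqrt n(\widehat\theta_n-\theta^\star)$ has a nondegenerate Gaussian limit;
\item $V_1=V_2=\{0\}$;
\item $f\in H^1(\M)$.
\end{itemize}
In this case $J$ is the Fisher information matrix of the model.
\end{theorem}

On the circle, $V_3=\R$. The form $J$ is diagonal, with entries
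$$
\gamma^{\star2}EL^2=\gamma^\star\big(1-2\pi k(\gamma^\star)^{-1}e^{-\gamma^\star\pi^2/2}\big)\qquad\text{and}\qquad\tfrac14\Var(L^2)=(\log k)''(\gamma^\star).
$$
We thus recover the consistency and the central limit theorem of \cite{CLB}. In all the cases of Table \ref{tab}, $\widehat u$ may be replaced by $\Log_{\mu^\star}\widehat\mu$, since they differ by $O(|\widehat u|^2)$.

The three rates are optimal. By Lemma \ref{lan}$(ii)$, the divergence between the laws of the sample stays bounded when $h$ does. Le Cam's two-point argument then excludes any estimator with a locally uniformly faster rate. When $V_1=\{0\}$, the expansion \eqref{exp} is local asymptotic normality, and the MLE attains the corresponding efficiency bound.

Both $\Lambda$ and $K$ contain the density at the cut locus as a factor. For a very concentrated distribution, the fast rates should therefore be expected to appear only in very large samples. Also, $(iii)$ identifies the law of $H_1$ only when $Z$ has a unique maximizer. This can fail, and Section \ref{sec-torus} resolves the resulting ties on flat tori.

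\begin{proof}
$(i)$ By (F3), the averages $n^{-1}\sum_iF_\Gamma(g^{-1}Y_i)$ converge almost surely to their expectations, uniformly in $g\in G$ and in bounded $\Gamma$. Since $f$ is bounded below, these expectations are at most $-2c_0<0$ for positive semidefinite $\Gamma$ of norm one. Integration over a ball of radius of order $(1+\|\Gamma\|)^{-1/2}$ bounds $k(\Gamma)$ from below. As $F_\Gamma$ is positively homogeneous in $\Gamma$, we get, for large $n$ and all parameters,
$$
n^{-1}\ell_n\le C+\tfrac d2\log(1+\|\Gamma\|)-c_0\|\Gamma\| .
$$
The value at $\Gamma=0$ is $-\log\vol\M$. So the maximization can be restricted to a fixed compact set, where upper semicontinuity gives a maximizer.

On this set, $n^{-1}\ell_n$ converges uniformly to the expected log-density, which is continuous by dominated convergence. The limit is maximal only where the density equals $f$ almost everywhere. The density of $gN(\mu,\Gamma)$ is continuous at $\mu$ and maximal there. On the other hand, $f$ is bounded away from its maximum outside each neighbourhood of $o$. Equality of the densities thus forces $\mu=o$, and then $\Gamma=\Gs$. Consistency follows.

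$(ii)$ Near $\theta^\star$, put
$$
r(\theta)^2=|u_1|+|u_2|^2\log(1/|u_2|)+|u_3|^2+\|\Gamma-\Gs\|^2 .
$$
For small $r>0$, we apply Lemma \ref{lan} with the sample size $\lfloor r^{-2}\rfloor$. If $r(\theta)\le r$, the corresponding $|h|$ is bounded by a constant. If $r(\theta)=r$, it is also bounded away from zero.

The limit in Lemma \ref{lan}$(ii)$ is continuous in $h$, and positive for $h\ne0$. Indeed, $I$ is positive definite. If $0\ne h_1\in V_1$, some $\omega$ has $\delta\ne0$ and $\langle h_1,a\rangle\ne0$. After exchanging $v$ and $v'$ if necessary, the integrand is positive near that $\omega$. We conclude that there are $c_1,r_0>0$ such that, for $r(\theta)\le r_0$ and $r\le r_0$,
$$
\kappa(\theta)\ge c_1r(\theta)^2,\qquad E\sup_{r(\theta)\le r}\Delta_\theta^2\le Cr^2 .
$$

We finish by the usual peeling argument \cite[Theorem 3.2.5]{vdVW}. If $2^{j-1}<\sqrt n\,r(\widehat\theta_n)\le2^j\le\sqrt n\,r_0$, the centred sum in \eqref{lr} is at least $c_14^{j-1}$ somewhere on this shell. By (F3) and Markov's inequality, this has probability at most $C2^{-j}$. Summing over large $j$ and using $(i)$ gives $\sqrt n\,r(\widehat\theta_n)=O_P(1)$, hence the tightness of $\widehat h_n$.

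$(iii)$ Take a subsequence along which $(\zeta_n,\Pi_n,\widehat h_n)$ converges in law to $(\zeta,\Pi,(H_1,H'))$. By \eqref{D}, the term $\langle b,h_1\rangle+\sum_iD(Y_i)$ lies between two functions $Z_n^-(h_1)\le Z_n^+(h_1)$ of $\Pi_n$. They are obtained by giving each undecided term its smaller or its larger value. By \eqref{exp} and $(ii)$, for each fixed $h$,
$$
\langle\widehat h_n',\zeta_n\rangle-\tfrac12I(\widehat h'_n)+Z_n^+(\widehat h_{n,1})\ \ge\ \langle h',\zeta_n\rangle-\tfrac12I(h')+Z_n^-(h_1)-o_P(1).
$$
Pass to an almost sure representation. Only finitely many points of $\Pi$ matter on a bounded set. So $\limsup Z_n^+(\widehat h_{n,1})\le Z(H_1)$. Also $Z_n^-(h_1)\to Z(h_1)$, since almost surely no hyperplane contains the fixed point $h_1$. Thus, almost surely, for all $h$ in a countable dense set,
\begin{equation}\label{argmax}
\langle H',\zeta\rangle-\tfrac12I(H')+Z(H_1)\ge\langle h',\zeta\rangle-\tfrac12I(h')+Z(h_1).
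\end{equation}

The intensity of the $t_j$ is Lebesgue measure. So, almost surely, hyperplanes with $\delta(\omega_j)\ne0$ that share a point have linearly independent normals in $V_1$. Every choice of sides is then realized near that point. Hence the supremum of $Z$ over a dense set of points outside the hyperplanes is its full supremum.

By \eqref{argmax}, $H_1$ maximizes $Z$ and $H'=I^{-1}\zeta$, where $I$ is identified with its matrix. So $H'\sim\mathcal N(0,I^{-1})$ is independent of $Z$. Its law does not depend on the subsequence, which proves the central limit theorem.

If $V_1\ne\{0\}$, choose $\omega$ with $\delta(\omega)>0$ and put $h_1=a(\omega)$. Up to a constant, $Z(h_1)$ is a compound Poisson variable whose jumps are positive with positive probability. So $P(Z(h_1)>0)>0$. As $Z(0)=0$, we get $P(H_1\ne0)>0$.

$(iv)$ By $(ii)$, $\sqrt n(\widehat u_1+\widehat u_2)\to0$ in probability. Together with $(iii)$, this shows that the first two conditions are equivalent. If $V_1=V_2=\{0\}$, then $\g_3=\g$, and Proposition \ref{lie} shows that the weak derivatives of $F$ along Killing fields lie in $L^p$. These fields span every tangent space, so $f\in H^1$. Conversely, let $f\in H^1$. Its two traces on $\Cut_0$ agree, so $\delta=0$. Moreover $s\in L^2$, so $K=0$ by Proposition \ref{tails}.
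\end{proof}

\subsection{The exact limit on flat tori}\label{sec-torus}

On a flat torus we take $X_u$ to be the constant field $u$, so that $\widehat u=\widehat\mu-\mu^\star$. The symmetry $v\mapsto-v$ gives $b=0$. Hence $Z$ is constant on each cell of its hyperplane arrangement. A term of order $n^{-1/2}$ in the likelihood then selects the limit.

\begin{proposition}
Let $\M$ be a flat torus, and assume that no facet vector of the Voronoi cell is an eigenvector of $\Gs$. Almost surely, the maximizers of $Z$ form one closed cell $\mathcal P$, which is a polytope. Moreover
$$
\big(n(\widehat\mu-\mu^\star),\ \sqrt n(\widehat\Gamma-\Gs)\big)\stackrel d\to\Big(\operatorname*{argmax}_{h\in\mathcal P}\langle W,h\rangle,\ H_4\Big),
$$
where $\mathcal P$, $W\sim\mathcal N(0,\Gs E[LL^T]\Gs)$ and $H_4\sim\mathcal N(0,J^{-1})$ are independent.
\end{proposition}

\begin{proof}
By Section \ref{sec-ex}, $V_1=\R^d$ and $\delta$ is a nonconstant affine function on each facet. The jumps $\delta(\omega_j)$ are thus independent with an atomless law, and distinct cells carry distinct values almost surely. By Theorem \ref{thm}, $Z$ attains its maximum. On a common boundary of cells, $Z$ equals the largest adjacent value. So the maximizers form one closed cell. It is bounded, because for each facet vector there are hyperplanes normal to it arbitrarily far away on both sides.

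Put $W_n=n^{-1/2}\widehat\Gamma\sum_iL(Y_i)$. The argument of Lemma \ref{lan}$(iii)$ gives $(W_n,\zeta_n,\Pi_n)\stackrel d\to(W,\zeta,\Pi)$, with $(W,\zeta)$ Gaussian and independent of $\Pi$. The law of $L(Y)$ is symmetric, so $L$ is centred and uncorrelated with $LL^T$. Hence $W$ is independent of $\zeta$.

Fix $R$. With probability tending to one, no observation lies in $\mathcal N_n$ within distance $R/n$ of $\Cut$. Then, for $u=h/n$ with $|h|\le R$, the shortest vector from $\mu$ to $Y_i$ is $v_i-h/n$, where the lift $v_i$ changes only across the hyperplane $\langle h,a(\omega(Y_i))\rangle=nt(Y_i)$. There are $O_P(1)$ such hyperplanes in the ball. On each of their cells, $\sum_iv_i=\sum_iL(Y_i)+O_P(1)$. Expanding the squares gives, on that cell,
$$
\ell_n(h/n,\widehat\Gamma)-\ell_n(0,\widehat\Gamma)=z_n+n^{-1/2}\langle W_n,h\rangle+O_P(1/n).
$$
Here $z_n$ does not depend on $h$, and equals the sum of the jumps $\delta(\omega(Y_i))$ crossed from the origin, up to $o_P(1)$. On a common boundary of cells, the likelihood is the largest of the adjacent expressions.

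Use an almost sure representation along a subsequence as before, and take $R$ so large that the ball contains a neighbourhood of $\mathcal P$ with probability close to one. The sample hyperplanes converge to those of $Z$, which are in general position. So the cells and their constants $z_n$ converge to the cells and values of $Z$. Eventually $n\widehat u$ lies in the closed cell that converges to $\mathcal P$, and maximizes $\langle W_n,h\rangle+o(1)$ on it. Its limit therefore maximizes $\langle W,h\rangle$ on $\mathcal P$. Since $W$ has a density and is independent of $\mathcal P$, this maximizer is almost surely a single vertex. All subsequences thus have the stated limit.
\end{proof}

\end{document}
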